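\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniqueness of Nonnegative Solutions to Backward Stochastic Riccati Equations with Jumps: a Criterion for Time-Invariant Systems with Random Weights}
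\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the linear system
\[
dX=(AX+Bu)dt+\sum_{i=1}^d(C^iX+D^iu)dW^i+\int_Z(EX_-+Fu)\tilde\mu(d\theta,dt),
\]
with state in $\R^n$ and control in $\R^m$, be driven by a Brownian motion of dimension $d\ge1$ and a compensated Poisson measure of finite intensity. Let the quadratic cost have bounded random weights $Q,M\ge0$ and $N\ge\delta I$. The associated backward stochastic Riccati differential equation with jumps (BSRDEJ) is known to have exactly one bounded nonnegative solution. We ask whether it has other nonnegative solutions when no moment condition is imposed.

For time-invariant state coefficients we give a necessary and sufficient condition. The nonnegative solution is unique if and only if $\R^n$ has a flag of controlled invariant subspaces along which every jump can be made to move the state down, and at each level of which a certain space of matrices generates only transient martingales. Otherwise there are infinitely many nonnegative solutions. The same condition decides uniqueness for the stochastic Hamilton system when no moment condition is imposed on the adjoint process.

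Without jumps only $D$ has to be constant, and the criterion is the transience of $\ker D^*$. In that case, if the control generates exactly the trace-free $n\times n$ diffusion matrices, uniqueness holds precisely for $n\ge3$. For a Gaussian random $D$ and large $n,d$, uniqueness has a sharp threshold at $m=nd/2$.
\end{abstract}

\section{Introduction}

The Riccati equation is the main tool of linear quadratic (LQ) control, since its solution gives both the optimal cost and the optimal feedback. For deterministic coefficients it is an ordinary differential equation (Wonham \cite{Won68}), and its uniqueness is elementary. For random coefficients it is a backward stochastic differential equation (BSDE) whose generator is quadratic in the martingale term. Bismut \cite{Bis} and Peng \cite{Pe92} solved it when this quadratic term is absent, and Tang \cite{Ta} solved the general Brownian case.

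For systems with Poisson jumps, Meng \cite{Me} derived the multidimensional BSRDEJ and linked it to the stochastic Hamilton system by the relation $p=KX$. He proved existence and uniqueness, in a class of square integrable processes, when the generator is linear in the martingale terms. Zhang, Dong and Meng \cite{ZDM} solved the general equation. Indefinite weights were recently treated in \cite{DWXZ,MLM}, where the value is shown to be the maximal strongly regular solution. Bounded generalized solutions of degenerate problems are studied in \cite{ZYM}.

The uniqueness proofs in this theory take expectations, and so they need an a priori bound on the solution. The equation itself makes sense path by path. It is therefore natural to ask whether nonnegativity alone identifies the value, as it identifies the solution of the heat equation in Widder's theorem \cite{Wi}.

Experience with BSDEs suggests a negative answer. If the generator vanishes, one may add to a solution any nonnegative local martingale that ends at zero (compare Dudley \cite{Du}). Strict local martingales also produce multiple solutions of nonlinear scalar equations (Xing \cite{Xi}; Frei, Mocha and Westray \cite{FMW}). But take the scalar system $dX=u\,dW$ without jumps, with $Q=0$ and $N=1$. Its Riccati equation is
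\[
dK=\frac{L^2}{1+K}\,dt+L\,dW .
\]
Passing to the reciprocal, as is customary for complete markets \cite{LZ}, we see that $(1+K)^{-1}$ is a local martingale. It is bounded if $K\ge0$, so there is only one nonnegative solution. Thus the quadratic term, which is the obstacle to existence, can be the source of uniqueness.

The purpose of this paper is to determine when this happens. We work with bounded coefficients, the standard sign conditions on the weights, at least one Brownian motion and a finite jump measure. The weights may always be random. Call a linear space $\cN$ of $n\times d$ matrices \emph{transient} if martingales $\xi+\int q\,dW$ with $q\in\cN$ and a fixed $\xi\ne0$ cannot be brought to zero in probability. Our results are the following.

\begin{itemize}
\item For time-invariant state coefficients, the nonnegative solution is unique if and only if the flag condition of Definition \ref{d:flag} holds. Otherwise there are infinitely many (Theorem \ref{t:main}). The condition does not involve the weights or the horizon, and it is purely algebraic when $\min(n,d)\le2$.
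\item Without jumps, for constant $D$ and random $A,B,C$, uniqueness is equivalent to the transience of $\ker D^*$ (Theorem \ref{t:random}). If $\min(n,d)\le2$, this says that the control generates every diffusion matrix, a condition familiar from Peng's work on exact controllability \cite{Pe94}. In high dimensions about half as many controls typically suffice (Corollary \ref{c:nojump}).
\item If some component of the Brownian motion does not multiply the control, there are infinitely many nonnegative solutions, for arbitrary random coefficients (Theorem \ref{t:random}). This covers the class solved in \cite{Me} whenever $d_1\ge1$ there.
\end{itemize}
We are not aware of an earlier criterion of this kind, even without jumps. With jumps and random state coefficients we obtain only sufficient conditions for nonuniqueness.

Two ingredients come from other subjects. Controlled invariant subspaces belong to geometric control theory \cite{Won85}. Transience of martingales with adaptively chosen covariance was studied in discrete time by Peres, Popov and Sousi \cite{PPS}. Lemma \ref{l:tests}(ii) below is the continuous form of their trace condition, and the proof of Lemma \ref{l:tests}(iii) uses their logarithmic test function.

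Section 2 contains notation and two lemmas on transience. Section 3 formulates the problem and the flag condition. In Section 4 we prove uniqueness for the Hamilton system under that condition. Section 5 states the main results, constructs the additional solutions, and gives explicit forms of the criterion.

\section{Notation and Preliminaries}

Let $W$ be a Brownian motion of dimension $d\ge1$. Let $\mu$ be an independent Poisson random measure on $Z\times(0,\infty)$ with intensity $\nu(d\theta)dt$, where $Z\subset\R$ is measurable and $\nu(Z)<\infty$. The case $\nu=0$ is allowed. We write $\tilde\mu$ for the compensated measure and $T_1<T_2<\cdots$ for the jump times. The augmented filtrations of $(W,\mu)$ and of $W$ are $(\cF_t)$ and $(\cF^W_t)$. Events, stopping times and predictable processes of $(\cF_t^W)$ are called \emph{Brownian}. We use the following notation.

\begin{itemize}
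\item $\EE_\sigma$, $P_\sigma$: conditional expectation and probability given $\cF_\sigma$.
\item $q^*$, $|q|$, $|q|_{op}$: the transpose, Euclidean norm and operator norm of a matrix.
\item $S^n$, $S^n_+$: the symmetric and the nonnegative symmetric $n\times n$ matrices.
\item $\|\cdot\|$: the norm of $L^2(P)$, or of $L^2(P\times dt)$ on the time interval in use.
\item $\|\Xi\|_\infty$: the essential supremum of $|\Xi|_{op}$.
\item $\Pi_U$: the orthogonal projection onto a subspace $U$.
\item $U^d$: the matrices $q=(q^1,\dots,q^d)\in\R^{n\times d}$ whose columns lie in $U\subset\R^n$.
\item $\kappa$: a positive constant which may change from line to line.
\end{itemize}

Three standard facts will be used repeatedly.

\begin{itemize}
\item[(F1)] The noise after a bounded stopping time $\sigma$ is independent of $\cF_\sigma$, and $W$ is independent of $\mu$. By freezing $\cF_\sigma$, estimates proved at time $0$ may be applied conditionally at $\sigma$. By freezing $\mu$ as well, estimates for Brownian integrals extend to $(\cF_t)$-predictable integrands.
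\item[(F2)] Every predictable process agrees on $[0,T_1]$ with a Brownian one.
\item[(F3)] If $\pi$ is adapted and c\`adl\`ag and $\EE\sup_{t\le T}|\pi_t|^2<\infty$, then $\EE\sum_{T_k\le T}|\pi_{T_k}|^2<\infty$. Indeed, $|\pi|$ is dominated by the martingale $w_t=\EE_t\sup|\pi|$, and $w_{T_k}^2\le2w_{T_k-}^2+2|\Delta w_{T_k}|^2$.
\end{itemize}

\begin{dfn}
Let $\cN\subset\R^{n\times d}$ be a linear subspace. An \emph{$\cN$-martingale} is a process $p_t=p_0+\int_0^tq\,dW$, $0\le t\le1$, where $p_0\in\R^n$ and $q$ is Brownian and $\cN$-valued with $\|q\|<\infty$. Let $\cR(\cN)$ be the set of $\xi\in\R^n$ for which there are $\cN$-martingales $p^k$ with $p^k_0=\xi$ and $p^k_1\to0$ in probability. We call $\cN$ \emph{transient} if $\cR(\cN)=0$, and \emph{recurrent} otherwise.
\end{dfn}

The set $\cR(\cN)$ is a linear subspace, and it lies in $U$ if $\cN\subset U^d$. By Brownian scaling, $[0,1]$ may be replaced by any bounded interval. This scaling preserves $\int|q|^2dt$.

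\begin{lem}\label{l:rec}
Write $\cR=\cR(\cN)$.

(i) For every $\eta>0$ there is $c\in(0,1)$ such that every $\cN$-martingale with $p_0\notin\cR$ satisfies
\[
P\Big(\min_t\dist(p_t,\cR)\le c\dist(p_0,\cR)\Big)\le\eta .
\]

(ii) $\cR(\cN\cap\cR^d)=\cR$.
\end{lem}

\begin{proof}
(i) We first claim that the inequality holds with $(c,\eta)=(c_0,1-c_0)$ for some $c_0\in(0,1)$. If not, translating, scaling and stopping give $\cN$-martingales $p^k$ that start from unit vectors of $\cR^\perp$ and satisfy $\dist(p_1^k,\cR)\to0$ in probability. After passing to a subsequence and translating again, they all start from one unit vector $\xi\in\cR^\perp$.

Write $\Pi_\cR p_1^k=\sum_la_l\xi_l$ in a basis $(\xi_l)$ of $\cR$. Continue $p^k$ on $[1,2]$ as $p_1^k+\sum_la_l(\pi^l_t-\xi_l)$, where the $\pi^l$ are $\cN$-martingales from $\xi_l$ driven by the noise after time $1$. They can be chosen so that $P(|\sum_la_l\pi^l_2|>1/k)\le1/k$. Then $p_2^k\to0$ in probability. Hence $\xi\in\cR$, a contradiction.

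Applying the claim at successive hitting times, by (F1), gives the inequality with $(c_0^j,(1-c_0)^j)$ for every $j$.

(ii) Let $\xi\in\cR$, take $p^k$ as in the definition, and fix $\eps>0$. Let $\sigma_k$ be the first time at which $\dist(p^k,\cR)=\eps$. By (i) with $\eta=1/2$,
\[
P(\sigma_k\le1)\le2P\big(\dist(p_1^k,\cR)>c\eps\big)\to0 .
\]
So the martingales stopped at $\sigma_k$ still tend to zero in probability. Their integrands satisfy $\|\dist(q,\cR^d)\|\le\eps$. For $q\in\cN$ we have $\dist(q,\cN\cap\cR^d)\le\kappa\dist(q,\cR^d)$. Projecting the integrands onto $\cN\cap\cR^d$ therefore changes the terminal values by at most $\kappa\eps$ in $L^2$. Let $k\to\infty$ and then $\eps\to0$. The opposite inclusion is obvious.
\end{proof}

The next lemma shows that transience survives lower order perturbations. It assumes no moments.

\begin{lem}\label{l:pert}
Let $\cN$ be transient, $\kappa_0\ge1$ and $\eta\in(0,1)$. There is $c\in(0,1)$ with the following property. Let $s\ge0$, let $\tau$ be a stopping time with values in $[s,s+c]$, and let $d\pi=b\,dt+q\,dW$ on $[s,\tau]$. Suppose that $\gamma\ge0$ is progressive, that $\int_s^\tau(|q|^2+\gamma^2)dt<\infty$ a.s., and that
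\begin{equation}\label{e:pert}
|b|\le\kappa_0(|\pi|+|q|)+\gamma,\qquad \dist(q,\cN)\le\kappa_0|\pi|+c|q|+\gamma .
\end{equation}
Then
\[
P_s\bigg(|\pi_\tau|+\Big(\int_s^\tau\gamma^2dt\Big)^{1/2}<c|\pi_s|\bigg)\le\eta .
\]
\end{lem}

\begin{proof}
Divide by $|\pi_s|$ and stop when $\int\gamma^2dt$ reaches $c^2$. We may thus assume that $|\pi_s|=1$ and $\int_s^\tau\gamma^2dt\le c^2$. Put $\beta=\eta/(1+\eta)$. By Lemma \ref{l:rec}(i) there is $R>2$ such that the norm of an $\cN$-martingale falls to $2/R$ times its nonzero initial value with probability at most $\beta/2$.

Let $\sigma$ be a stopping time at which $\varrho:=|\pi_\sigma|\ge1$. Let $\sigma'$ be the first later time at which $|\pi|\in\{\varrho/R,\varrho R\}$, or $\tau$ if there is none. Put $v=\EE_\sigma\int_\sigma^{\sigma'}|q|^2dt$. By \eqref{e:pert} and It\^o's formula for $|\pi|^2$,
\[
\EE_\sigma\int_\sigma^{\sigma'}|b|dt\le\sqrt c\,(\kappa_0R\varrho+\kappa_0\sqrt v+1),\qquad
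v\le R^2\varrho^2+2R\varrho\,\EE_\sigma\int_\sigma^{\sigma'}|b|dt .
\]
Using these inequalities first along a localizing sequence, we get $v\le\kappa\varrho^2$, where $\kappa$ depends only on $R$ and $\kappa_0$. Let $p_t=\pi_\sigma+\int_\sigma^t\Pi_\cN q\,dW$. By \eqref{e:pert} and Doob's inequality, $\EE_\sigma\sup_{[\sigma,\sigma']}|\pi-p|\le\kappa\sqrt c\,\varrho$. Hence, if $c<1/R$ is small enough,
\begin{equation}\label{e:down}
P_\sigma(|\pi_{\sigma'}|=\varrho/R)\le\beta/2+\kappa R\sqrt c\le\beta .
\end{equation}

Starting from $s$, repeat this step, and let $R^{\ell_k}$ be the value of $|\pi|$ after $k$ steps. Stop if $\ell_k=-1$. If a step reaches $\tau$ without an exit, put $\ell_k=+\infty$ from then on. Since $\beta/\eta+(1-\beta)\eta=1$, \eqref{e:down} shows that $\eta^{\ell_k}$ is a supermartingale. So $\ell_k$ reaches $-1$ with probability at most $\eta$. By continuity, only finitely many steps fit into $[s,\tau]$. Thus $|\pi|$ stays above $1/R>c$ with probability at least $1-\eta$.
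\end{proof}

\section{Formulation of the Problem and Elementary Results}

A control is \emph{admissible} if it is predictable, $\R^m$-valued and square integrable. The state equation and the cost are
\begin{gather}
dX=(AX+Bu)dt+\sum_{i=1}^d(C^iX+D^iu)dW^i+\int_Z(EX_-+Fu)\tilde\mu(d\theta,dt),\label{e:state}\\
J(u)=\EE\bigg[\int_0^T\big(\la QX,X\ra+\la Nu,u\ra\big)dt+\la MX_T,X_T\ra\bigg].\notag
\end{gather}
The first of the following assumptions is in force throughout.

\begin{ass}\label{a:1}
The coefficients $A,B,C^i,D^i,E,F,Q,N$ are uniformly bounded and predictable, and $M$ is bounded and $\cF_T$-measurable. The weights are symmetric, with $Q\ge0$, $M\ge0$ and $N\ge\delta I$ for some $\delta\in(0,1]$.
\end{ass}

\begin{ass}\label{a:2}
The state equation is time-invariant: $A,B,C^i,D^i$ are constant matrices, and $E,F$ depend only on $\theta$.
\end{ass}

We write $Du=(D^1u,\dots,D^du)\in\R^{n\times d}$ and $D^*q=\sum_iD^{i*}q^i$. When $D$ is constant we put $\cN_0=\ker D^*$. We also set
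\[
\tilde A=A-\int_ZE\,d\nu,\qquad\tilde B=B-\int_ZF\,d\nu,\qquad\Gamma=I+E .
\]
A jump sends the state to $\Gamma X_-+Fu$. Between jumps the state follows
\begin{equation}\label{e:Y}
dY=(\tilde AY+\tilde Bu)dt+\sum_{i=1}^d(C^iY+D^iu)dW^i .
\end{equation}
On bounded time intervals we have the usual estimate
\begin{equation}\label{e:sde}
\EE_\sigma\sup_{[\sigma,\tau]}|X|^2\le\kappa\Big(|X_\sigma|^2+\EE_\sigma\int_\sigma^\tau|u|^2dt\Big),
\end{equation}
and the same estimate for $Y$.

The BSRDEJ of \cite{Me} is
\begin{equation}\label{e:ric}
dK=-(G+Q-\hat B\hat N^{-1}\hat B^*)dt+\sum_{i=1}^dL^idW^i+\int_ZH\,\tilde\mu(d\theta,dt),\qquad K_T=M,
\end{equation}
where, with $K$ evaluated at $t-$,
\begin{align*}
G&=KA+A^*K+\sum_i(L^iC^i+C^{i*}L^i+C^{i*}KC^i)+\int_Z\big(HE+E^*H+E^*(K+H)E\big)d\nu,\\
\hat B&=KB+\sum_i(L^i+C^{i*}K)D^i+\int_Z\big(H+E^*(K+H)\big)F\,d\nu,\\
\hat N&=N+\sum_iD^{i*}KD^i+\int_ZF^*(K+H)F\,d\nu .
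\end{align*}

\begin{dfn}
A \emph{nonnegative solution} is a triple $(K,L,H)$ satisfying \eqref{e:ric}, where $K$ is adapted, c\`adl\`ag and $S^n_+$-valued, $L^i$ and $H$ are predictable and $S^n$-valued, and $\int_0^T\big(|L|^2+\int_Z|H|^2d\nu\big)dt<\infty$ a.s.
\end{dfn}

Since $K_-+H$ is the value of $K$ after a jump, it is nonnegative $P\times dt\times\nu$-a.e. Hence $\hat N\ge\delta I$, and the generator is well defined and a.s. integrable. We use the following known result.

\begin{thm}[\cite{ZDM}; \cite{Ta} for $\nu=0$]\label{t:zdm}
Under Assumption \ref{a:1}, \eqref{e:ric} has exactly one nonnegative solution whose first component $\bar K$ is bounded. For each stopping time $\sigma\le T$ and each $x\in\R^n$, $\la\bar K_\sigma x,x\ra$ is the minimal conditional cost on $[\sigma,T]$ from $X_\sigma=x$, and the minimum is attained.
\end{thm}

\begin{pro}
For which systems is $\bar K$ the only nonnegative solution of \eqref{e:ric}?
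\end{pro}

The answer will be given in terms of the following condition.

\begin{dfn}\label{d:flag}
Let Assumption \ref{a:2} hold. For subspaces $U,V\subset\R^n$, let $\cM(U,V)$ be the space of pairs $(x,v)\in U\times\R^m$ such that
\[
\tilde Ax+\tilde Bv\in U,\qquad C^ix+D^iv\in U\ \ (1\le i\le d),\qquad\Gamma(\theta)x+F(\theta)v\in V\ \ \nu\text{-a.e.}
\]
Put
\[
\cN(U,V)=\{q\in U^d:\ \la q,Dv\ra=0\text{ whenever }(0,v)\in\cM(U,V)\}.
\]
We say that $U$ is \emph{regular over} $V$ if
\begin{itemize}
\item[(a)] for each $x\in U$ there is $v$ with $(x,v)\in\cM(U,V)$;
\item[(b)] $\cN(U,V)$ is transient.
\end{itemize}
The \emph{flag condition} holds if there are subspaces $0=U_0\subset U_1\subset\dots\subset U_k=\R^n$ such that each $U_j$ is regular over $U_{j-1}$.
\end{dfn}

Condition (a) says that a feedback can keep the state in $U$ until the next jump, and make that jump land in $V$. Condition (b) says that the remaining freedom in the control acts strongly enough on the Brownian noise.

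\begin{lem}\label{l:sum}
A subspace regular over $V$ is regular over every larger subspace. The sum of two subspaces regular over $V$ is regular over $V$.
\end{lem}

\begin{proof}
Enlarging $V$ enlarges $\cM(U,V)$ and shrinks $\cN(U,V)$, which gives the first claim. Let $U=U'+U''$. Then $\cM(U,V)\supset\cM(U',V)+\cM(U'',V)$, so (a) holds. The same inclusion shows that $\Pi_{U'}$ maps $\cN(U,V)$ into $\cN(U',V)$. Hence $\Pi_{U'}$ annihilates $\cR(\cN(U,V))$, and so does $\Pi_{U''}$. As this space lies in $U$, it is zero.
\end{proof}

Finally we introduce the value operators. Let $\sigma\le\tau\le T$ be stopping times, and let $\Xi$ be bounded, $\cF_\tau$-measurable and $S_+^n$-valued. Apply Theorem \ref{t:zdm} with $M=\Xi$ and with all coefficients except $N$ multiplied by $1_{[0,\tau]}$. This gives the unique bounded nonnegative solution on $[0,\tau]$ with terminal value $\Xi$. Denote its value at $\sigma$ by $\cV_{\sigma,\tau}(\Xi)$. Then
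\[
\la\cV_{\sigma,\tau}(\Xi)x,x\ra=\min_u\EE_\sigma\bigg[\int_\sigma^\tau\big(\la QX,X\ra+\la Nu,u\ra\big)dt+\la\Xi X_\tau,X_\tau\ra\bigg],\qquad X_\sigma=x .
\]
These operators are monotone and satisfy $\cV_{\sigma,\tau}\circ\cV_{\tau,\tau'}=\cV_{\sigma,\tau'}$. On an event of $\cF_\sigma$, the matrix $\cV_{\sigma,\tau}(\Xi)$ depends only on the values of $\Xi$ on that event. We write $\cV^0$ for the operators with $Q=0$ and $N=I$.

\begin{lem}\label{l:V}
(i) There is $\kappa$, independent of $\sigma,\tau$ and $\Xi$, such that for all $\eta\ge0$
\[
I+\cV_{\sigma,\tau}(\Xi+\eta I)\le(1+\kappa\eta)\big(I+\cV_{\sigma,\tau}(\Xi)\big).
\]
(ii) If $\Xi_k\to\Xi$ a.s. and $\sup_k\|\Xi_k\|_\infty<\infty$, then $\cV_{\sigma,\tau}(\Xi_k)\to\cV_{\sigma,\tau}(\Xi)$ a.s.
\end{lem}

\begin{proof}
For (i), use the optimal control for $\Xi$ together with \eqref{e:sde} and $N\ge\delta I$. For (ii), let $X^k$ and $X$ be the optimal states from $x$. The first order conditions of the two problems, each tested on the difference of the optimal controls, give
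\[
\big\la(\cV_{\sigma,\tau}(\Xi_k)-\cV_{\sigma,\tau}(\Xi))x,x\big\ra=\EE_\sigma\la(\Xi_k-\Xi)X_\tau,X^k_\tau\ra .
\]
Here $\EE_\sigma|X^k_\tau|^2$ is bounded. The Cauchy--Schwarz inequality and dominated convergence finish the proof.
\end{proof}

\section{Stochastic Hamilton Systems}

Let $t_0\in[0,T)$ and let $\xi$ be bounded and $\cF_{t_0}$-measurable. The Hamilton system on $[t_0,T]$ consists of \eqref{e:state} with $X_{t_0}=\xi$, together with
\begin{equation}\label{e:ham}
\left\{\begin{aligned}
&dp=-\Big(A^*p+\sum_iC^{i*}q^i+\int_ZE^*r\,d\nu+QX\Big)dt+q\,dW+\int_Zr\,\tilde\mu(d\theta,dt),\\
&Nu+B^*p_-+D^*q+\int_ZF^*r\,d\nu=0,\qquad p_T=MX_T .
\end{aligned}\right.
\end{equation}
Our adjoint variables are one half of those in \cite[Section 4]{Me}. In a \emph{local solution}, $u$ is admissible, $p$ is adapted and c\`adl\`ag, and $q,r$ are predictable with $\int\big(|q|^2+\int_Z|r|d\nu\big)dt<\infty$ a.s. No moment of $(p,q,r)$ is required.

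Put $\rho=p_-+r$, the value of $p$ after a jump. Between jumps we have $dp=b\,dt+q\,dW$, where
\[
b=\nu(Z)p-\tilde A^*p-\sum_iC^{i*}q^i-\int_Z\Gamma^*\rho\,d\nu-QX .
\]
Combining this with the second line of \eqref{e:ham}, we obtain for all $(x,v)\in\R^n\times\R^m$
\begin{equation}\label{e:key}
\begin{split}
\la b,x\ra+\la p,\tilde Ax+\tilde Bv\ra+\sum_i\la q^i,C^ix+D^iv\ra+\int_Z\la\rho,\Gamma x+Fv\ra d\nu\qquad\\
=\nu(Z)\la p,x\ra-\la QX,x\ra-\la Nu,v\ra .
\end{split}
\end{equation}

The first lemma is the relation of \cite[Theorem 5.1]{Me}, proved here without moments.

\begin{lem}\label{l:link}
Let $(K,L,H)$ be a nonnegative solution, and suppose that $\la K_{t_0}\xi,\xi\ra$ is bounded. Then the Hamilton system has a local solution with $p=KX$.
\end{lem}

\begin{proof}
The gain $\Theta=-\hat N^{-1}\hat B^*$ satisfies $\int_0^T|\Theta|^2dt<\infty$ a.s. With $u=\Theta X_-$, equation \eqref{e:state} is a linear equation driven by a matrix semimartingale, so it has a c\`adl\`ag solution. Put
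\[
p=KX,\qquad q^i=L^iX_-+K_-(C^iX_-+D^iu),\qquad\rho=(K_-+H)(\Gamma X_-+Fu),
\]
and $r=\rho-p_-$. These processes have the required pathwise integrability. The product rule gives the first line of \eqref{e:ham}. The constraint in the second line reduces to $\hat Nu+\hat B^*X_-=0$.

It remains to show that $u$ is admissible. We have
\[
0\le\int_Z\la\rho,\Gamma X_-+Fu\ra d\nu\le2\int_Z\la(K_-+H)\Gamma X_-,\Gamma X_-\ra d\nu+2\la\hat Nu,u\ra ,
\]
and $\la\hat Nu,u\ra\le|\hat B|^2|X_-|^2/\delta$. So the jumps of $\la p,X\ra$ can be compensated. By It\^o's formula and \eqref{e:key}, the process
\[
\la K_tX_t,X_t\ra+\int_{t_0}^t\big(\la QX,X\ra+\la Nu,u\ra\big)ds
\]
is a local martingale. It is nonnegative, and therefore $\delta\|u\|^2\le\EE\la K_{t_0}\xi,\xi\ra$.
\end{proof}

\begin{thm}\label{t:ham}
Suppose that either Assumption \ref{a:2} and the flag condition hold, or $\nu=0$, $D$ is constant and $\cN_0$ is transient. Then for every $(t_0,\xi)$ the Hamilton system has exactly one local solution.
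\end{thm}

\begin{proof}
Existence follows from Lemma \ref{l:link} applied to $\bar K$. Take any local solution, and assume first the flag condition. We show by induction on $j$ that
\begin{equation}\label{e:ind}
\EE\sup_t|\Pi_{U_j}p_t|^2<\infty .
\end{equation}
This is trivial for $j=0$. Suppose it holds for $j-1$. By (F3), for any constant $\kappa$ the process
\[
\gamma=\kappa\bigg(|X|+|u|+\Big(\int_Z|\Pi_{U_{j-1}}\rho|^2d\nu\Big)^{1/2}\bigg)
\]
satisfies $\|\gamma\|<\infty$.

Write $\Pi=\Pi_{U_j}$ and $\pi=\Pi p$. If $(x,v)\in\cM(U_j,U_{j-1})$, then in \eqref{e:key} we may replace $b,p,q,\rho$ by $\Pi b,\pi,\Pi q,\Pi_{U_{j-1}}\rho$. First let $x$ run through a basis of $U_j$, using (a). Then take $x=0$. For suitable constants we obtain
\begin{equation}\label{e:two}
|\Pi b|\le\kappa_0(|\pi|+|\Pi q|)+\gamma,\qquad\dist\big(\Pi q,\cN(U_j,U_{j-1})\big)\le\kappa_0|\pi|+\gamma .
\end{equation}

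By (b), Lemma \ref{l:pert} applies. Take its constant $c$ for $\eta=1/4$, and choose $h\in(0,c]$ with $\nu(Z)h\le1/4$. Let $t_0\le s\le s'\le T$ with $s'-s\le h$. Apply the lemma to $\pi_s+\int_s^\cdot\Pi b\,dt+\int_s^\cdot\Pi q\,dW$, up to the earlier of $s'$ and the first jump after $s$. With conditional probability at least $1/2$, there is no jump in $(s,s']$ and the exceptional event of the lemma does not occur. Therefore
\[
|\pi_s|\le\frac2c\,\EE_s\bigg[|\pi_{s'}|+\Big(\int_{t_0}^T\gamma^2dt\Big)^{1/2}\bigg].
\]
Finitely many steps backward from $T$ give
\[
|\pi_s|\le\kappa\,\EE_s\bigg[|MX_T|+\Big(\int_{t_0}^T\gamma^2dt\Big)^{1/2}\bigg],\qquad t_0\le s\le T .
\]
Right continuity and Doob's inequality yield \eqref{e:ind}.

Under the second hypothesis, \eqref{e:two} follows directly from \eqref{e:ham}, with $\Pi=I$, the space $\cN_0$ and $\gamma=\kappa(|X|+|u|)$. So the same argument applies.

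In both cases $\EE\sup|p|^2<\infty$. Then $r$ is square integrable by (F3), and $q$ is square integrable by It\^o's formula for $|p|^2$ and localization. The rest is as in \cite[Theorem 4.3]{Me}. The difference of two solutions is a square integrable solution with $\xi=0$. It\^o's formula for $\la p,X\ra$ shows that its cost is zero. Hence $u=0$ and $X=0$, and then $(p,q,r)=0$ by uniqueness for linear BSDEs.
\end{proof}

\section{Backward Stochastic Riccati Equation with Jumps}

\subsection{Uniqueness of nonnegative solutions}

We now state the main results.

\begin{thm}\label{t:main}
Let Assumptions \ref{a:1} and \ref{a:2} hold. The following are equivalent.
\begin{itemize}
\item[(i)] BSRDEJ \eqref{e:ric} has exactly one nonnegative solution.
\item[(ii)] For every $(t_0,\xi)$ the Hamilton system has exactly one local solution.
\item[(iii)] The flag condition holds.
\end{itemize}
If they fail, \eqref{e:ric} has infinitely many nonnegative solutions.
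\end{thm}

\begin{thm}\label{t:random}
Let Assumption \ref{a:1} hold.
\begin{itemize}
\item[(i)] If $D$ is constant and $\cN_0$ is recurrent, or if $D^i\equiv0$ for some $i$, then \eqref{e:ric} has infinitely many nonnegative solutions.
\item[(ii)] If $\nu=0$ and $D$ is constant, then \eqref{e:ric} has exactly one nonnegative solution if and only if $\cN_0$ is transient.
\end{itemize}
\end{thm}

\begin{rmk}
The additional solutions are never square integrable, so there is no conflict with \cite[Theorem 5.3]{Me}. Indeed, for $u=0$ the state has all moments, and $\la KX,X\ra+\int\la QX,X\ra dt$ is a local submartingale. If $\EE\sup|K|^2<\infty$, it is a true submartingale. Then $K$ is bounded by the cost of the zero control, so $K=\bar K$.
\end{rmk}

The proofs are completed in Section \ref{s:proof}. Each additional solution will come from large penalties placed on a decreasing sequence of rare events, by means of the following lemma.

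\begin{lem}\label{l:build}
Let $0\le s<s'\le T$, and let $s=\tau_0\le\tau_1\le\dots\le s'$ be stopping times. Let $\Omega=\Omega_0\supset\Omega_1\supset\cdots$ be events with $\Omega_j\in\cF_{\tau_j}$ and $P(\Omega_j)\to0$. Let $\Xi_j$ be bounded, $\cF_{\tau_j}$-measurable and $S^n_+$-valued, and zero outside $\Omega_j$. Suppose that
\begin{gather}
\cV^0_{\tau_{j-1},\tau_j}(\Xi_j)\ge\Xi_{j-1}-2^{-j}I\quad\text{for all }j\ge1,\label{e:b1}\\
\sup_{k>j}\|\cV^0_{\tau_j,\tau_k}(\Xi_k)\|_\infty<\infty\quad\text{for all }j\ge0,\label{e:b2}\\
\sup_j\|\Xi_j\|_\infty=\infty .\label{e:b3}
\end{gather}
Then \eqref{e:ric} has a nonnegative solution which is bounded outside $[s,s']$ and is not essentially bounded on $[s,s']$.
\end{lem}

\begin{proof}
Put $\Xi'_k=\delta\Xi_k+1_{\Omega_k^c}\bar K_{\tau_k}$. Outside $\Omega_{k-1}$ we have $\cV_{\tau_{k-1},\tau_k}(\Xi'_k)=\Xi'_{k-1}$. On $\Omega_{k-1}$,
\[
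\cV_{\tau_{k-1},\tau_k}(\Xi_k')\ge\delta\,\cV^0_{\tau_{k-1},\tau_k}(\Xi_k)\ge\Xi'_{k-1}-2^{-k}I .
\]
By Lemma \ref{l:V}(i), the matrices $K_j^k=\cV_{\tau_j,\tau_k}(\Xi_k')$ satisfy
\[
I+K_j^{k-1}\le(1+\kappa2^{-k})(I+K_j^k),\qquad k>j .
\]
So $\prod_{l\le k}(1+\kappa2^{-l})\,(I+K_j^k)$ is nondecreasing in $k$. Using the optimal control of the $\cV^0$ problem and \eqref{e:sde}, we also get $K_j^k\le\kappa\big(I+\cV^0_{\tau_j,\tau_k}(\Xi_k)\big)$. By \eqref{e:b2}, $K_j^k$ converges a.s. and boundedly to some $K_j^\infty$. Together with Lemma \ref{l:V}(ii), this gives
\[
K_j^\infty=\cV_{\tau_j,\tau_{j+1}}(K^\infty_{j+1}),\qquad K_j^\infty=\bar K_{\tau_j}\ \text{ on }\Omega_j^c,\qquad I+\delta\Xi_j\le e^\kappa(I+K_j^\infty).
\]

By the first relation, the bounded solutions on $[0,\tau_j]$ with terminal values $K_j^\infty$ extend one another. Let $\iota=\min\{j:\omega\notin\Omega_j\}$. It is finite a.s., and $\tau_\iota$ is a stopping time. Follow these solutions up to $\tau_\iota$, and follow $\bar K$ afterwards. By the second relation the pieces match. Each path uses only finitely many pieces, so the result is a nonnegative solution $K$. It is bounded on $[0,s]$ and on $[s',T]$. Finally $K_{\tau_j}=K_j^\infty$ on $\Omega_j$, so the third relation and \eqref{e:b3} show that $K$ is not essentially bounded.
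\end{proof}

The upper bound \eqref{e:b2} will come from steering the state on a prescribed event. We use the classical duality between controllability and observability.

\begin{lem}\label{l:steer}
(i) Let Assumption \ref{a:2} hold, let $\cN_0$ be transient, and let $\eta\in(0,1)$. For all sufficiently small $h$, all $\Lambda\in\cF_h^W$ with $P(\Lambda)\le1-\eta$, and all $x$, there is an admissible Brownian control such that the solution of \eqref{e:Y} from $x$ satisfies $Y_h=0$ on $\Lambda$.

(ii) Let $D$ be constant. Let $V\ne0$ be a subspace such that $\cN_0\cap U^d$ is transient for every hyperplane $U$ of $V$. There is $\kappa$ such that, for every such $U$, every $\Lambda\in\cF_1^W$ with $P(\Lambda)\le1/2$, and every $x$, some Brownian control satisfies
\[
\|u\|\le\kappa|x|,\qquad\Pi_U\Big(x+\int_0^1Du\,dW\Big)=0\ \text{ on }\Lambda .
\]
\end{lem}

\begin{proof}
(i) For $\zeta\in L^2(\cF_h^W;\R^n)$, solve
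\[
dp=-\Big(\tilde A^*p+\sum_iC^{i*}q^i\Big)dt+q\,dW,\qquad p_h=\zeta,
\]
and put $g=\tilde B^*p+D^*q$. Then
\begin{equation}\label{e:dual}
\EE\la\zeta,Y_h\ra=\la p_0,x\ra+\EE\int_0^h\la g,u\ra dt .
\end{equation}
Since $\dist(q,\cN_0)\le\kappa(|p|+|g|)$, Lemma \ref{l:pert} applies for small $h$, with $\gamma=\kappa|g|$ and with $\eta/2$ in place of $\eta$. The complement of its exceptional event meets $\Lambda^c$ in a set of probability at least $\eta/2$. Hence
\begin{equation}\label{e:obs}
|p_0|\le\kappa\big(\|1_{\Lambda^c}\zeta\|+\|g\|\big).
\end{equation}
By the Hahn--Banach theorem there are $y$ and a Brownian $u$, of norms at most $\kappa|x|$, such that
\[
\la p_0,x\ra=\EE\la1_{\Lambda^c}\zeta,y\ra-\EE\int_0^h\la g,u\ra dt\quad\text{for all }\zeta .
\]
By \eqref{e:dual}, $Y_h=1_{\Lambda^c}y$.

(ii) Argue in the same way, with $\tilde A,\tilde B,C^i$ replaced by zero and with $U$-valued $\zeta$. Then $q\in U^d$ and $g=D^*q$. We need \eqref{e:obs} uniformly in $U$. Fix a hyperplane $U_*$ of $V$, and take $c$ from Lemma \ref{l:pert} for $\cN_0\cap U_*^d$, $\kappa_0=1$ and $\eta=1/4$. For $U$ close to $U_*$ and $q\in U^d$,
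\[
\dist(q,\cN_0\cap U_*^d)\le\kappa\big(|D^*q|+\dist(q,U_*^d)\big)\le\kappa|g|+c|q| .
\]
After scaling $[0,1]$ to $[0,c]$, the lemma gives \eqref{e:obs} with one constant for all $U$ near $U_*$. The set of hyperplanes of $V$ is compact, so the claim follows.
\end{proof}

\subsection{Solutions created by the Brownian motion}

Let $D$ be constant. On short time intervals the system is close to the model $dY=Du\,dW$. For $\Lambda\in\cF_1^W$ and $\Sigma\in S^n_+$, define $\Phi_\Lambda(\Sigma)\in S_+^n$ by
\[
\la\Phi_\Lambda(\Sigma)x,x\ra=\min_u\EE\bigg[\int_0^1|u|^2dt+1_\Lambda\la\Sigma Y_1,Y_1\ra\bigg],\qquad Y_1=x+\int_0^1Du\,dW ,
\]
where $u$ is Brownian. The map $\Phi_\Lambda$ is monotone, and it is continuous by Lemma \ref{l:V}.

\begin{lem}\label{l:orbit}
If $\cN_0$ is recurrent, there are events $\Lambda_j\in\cF_1^W$ with $0<P(\Lambda_j)\le1/2$, and an unbounded sequence $\Sigma_j\in S^n_+$, such that $\Sigma_{j-1}=\Phi_{\Lambda_j}(\Sigma_j)$ for all $j\ge1$.
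\end{lem}

\begin{proof}
Let $V$ be a minimal subspace for which $\cN_0\cap V^d$ is recurrent, and put $\Pi=\Pi_V$. By Lemma \ref{l:rec}(ii) and minimality, $\cR(\cN_0\cap V^d)=V$. Each $\Phi_\Lambda$ preserves the nonnegative matrices with range in $V$. For such a matrix, let $\lambda(\Sigma)$ be its least eigenvalue on $V$.

\emph{Lower bound.} We claim that for every $a>0$ there are $a'>0$ and $\Lambda$, with $P(\Lambda)\le1/2$, such that
\begin{equation}\label{e:low}
\Phi_\Lambda(a'\Pi)\ge a\Pi .
\end{equation}
Let $(\xi_l)$ be an orthonormal basis of $V$, and let $\eps>0$. Choose $(\cN_0\cap V^d)$-martingales $p^l$ from $\xi_l$ such that $\Lambda=\bigcup_l\{|p_1^l|>\eps\}$ has probability at most $1/2$. Their integrands lie in $\ker D^*$, so $\la\xi_l,x\ra=\EE\la p_1^l,\Pi Y_1\ra$ for every control. Hence
\[
|\Pi x|\le\kappa\eps(|\Pi x|+\|u\|)+\Big(\sum_l\|p_1^l\|\Big)\|1_\Lambda\Pi Y_1\| ,
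\]
with $\kappa$ independent of $\eps$. For small $\eps$ this implies \eqref{e:low}.

\emph{Upper bound.} There is $\kappa$ such that, whenever $P(\Lambda)\le1/2$ and $\Sigma$ has range in $V$,
\begin{equation}\label{e:up}
|\Phi_\Lambda(\Sigma)|_{op}\le\kappa\big(1+\lambda(\Sigma)\big).
\end{equation}
Indeed, Lemma \ref{l:steer}(ii) applies by the minimality of $V$. Use it with the hyperplane of $V$ orthogonal to an eigenvector for $\lambda(\Sigma)$. On $\Lambda$ we then have $\la\Sigma Y_1,Y_1\ra=\lambda(\Sigma)|\Pi Y_1|^2$, and \eqref{e:up} follows.

\emph{Construction.} Put $a_0=2$. By \eqref{e:low}, choose $\Lambda_j$ and $a_j$ with $\Phi_{\Lambda_j}(a_j\Pi)\ge a_{j-1}\Pi$. By continuity there is $s_k\in(0,a_k)$ such that the matrices
\[
\Sigma_j^k=\Phi_{\Lambda_{j+1}}\circ\dots\circ\Phi_{\Lambda_k}(s_k\Pi),\qquad0\le j\le k,
\]
satisfy $|\Sigma_0^k|_{op}=1$. Then $\lambda(\Sigma_j^k)<a_j$, for otherwise $\Sigma_0^k\ge2\Pi$. By \eqref{e:up}, $|\Sigma_j^k|_{op}\le\kappa(1+a_{j+1})$ for $k>j$. A diagonal subsequence converges to matrices with $\Sigma_{j-1}=\Phi_{\Lambda_j}(\Sigma_j)$ and $\Sigma_0\ne0$. The zero control gives $\Sigma_{j-1}\le P(\Lambda_j)\Sigma_j$. So $P(\Lambda_j)>0$ and the sequence is unbounded.
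\end{proof}

\begin{lem}\label{l:caseB}
Under either hypothesis of Theorem \ref{t:random}(i), data as in Lemma \ref{l:build} exist for every interval $[s,s']$.
\end{lem}

\begin{proof}
Suppose first that $D$ is constant and $\cN_0$ is recurrent. For $\Lambda\in\cF_1^W$, let $\Lambda^{t,h}$ be its rescaled copy on $[t,t+h]$, intersected with the event that there is no jump in $(t,t+h]$. We claim that
\begin{equation}\label{e:scale}
\big\|\cV^0_{t,t+h}(1_{\Lambda^{t,h}}\Sigma)-\Phi_\Lambda(\Sigma)\big\|_\infty\to0\qquad(h\to0).
\end{equation}
On $\Lambda^{t,h}$ we have $X_{t+h}=x+\int_t^{t+h}Du\,dW+z$, where
\[
z=\int_t^{t+h}(\tilde AX+\tilde Bu)ds+\sum_i\int_t^{t+h}C^iX\,dW^i,\qquad
\EE_t|z|^2\le\kappa h\Big(|x|^2+\EE_t\int_t^{t+h}|u|^2ds\Big).
\]
With or without $z$, only controls with $\EE_t\int|u|^2ds\le\kappa|\Sigma||x|^2$ matter for the minimum. So dropping $z$ changes the minimum by $O(\sqrt h)|x|^2$, uniformly in $\omega$. Without $z$, the minimum is at most $\la\Phi_\Lambda(\Sigma)x,x\ra$, by scaling. It is at least $e^{-\nu(Z)h}$ times this number, by (F1) and (F2), after discarding the cost on the event of a jump. This proves \eqref{e:scale}.

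Take $\Lambda_j,\Sigma_j$ from Lemma \ref{l:orbit}. Put $\tau_0=s$ and
\[
\tau_j=\tau_{j-1}+h_j,\qquad\Omega_j=\Omega_{j-1}\cap\Lambda_j^{\tau_{j-1},h_j},\qquad\Xi_j=1_{\Omega_j}\Sigma_j .
\]
By \eqref{e:scale} we can choose $0<h_j\le2^{-j}(s'-s)$ so that
\[
\|\cV^0_{\tau_{j-1},\tau_j}(\Xi_j)-\Xi_{j-1}\|_\infty\le2^{-j}.
\]
This gives \eqref{e:b1}. With Lemma \ref{l:V}(i) it also gives $I+\cV^0_{\tau_j,\tau_k}(\Xi_k)\le e^\kappa(I+\Xi_j)$, and hence \eqref{e:b2}. Since $0<P(\Omega_j)\le2^{-j}$, the remaining hypotheses hold.

Now suppose that $D^i\equiv0$, the other $D^l$ being arbitrary. Take $\Lambda_j=\{W_1^i>0\}$ and $\Sigma_j=2^jI$. The integral $\int_t^{t+h}Du\,dW$ has conditional mean zero given $\cF_t$, $W^i$ and $\mu$. By Jensen's inequality, the minimum without $z$ is attained at $u=0$ and equals $e^{-\nu(Z)h}2^{j-1}|x|^2$. So \eqref{e:scale} holds with the limit $\Sigma_{j-1}$, and the rest is unchanged.
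\end{proof}

\subsection{Solutions created by the jumps}

In this subsection Assumption \ref{a:2} holds. Fix a subspace $V$. We work first with the system \eqref{e:Y}, with $Y_0=x$ and Brownian controls.

For $\eps\in(0,1]$, an \emph{$\eps$-alarm} is a Brownian stopping time $\alpha$ with values in $[0,\eps]\cup\{\infty\}$ and $P(\alpha<\infty)\le\eps$. A pair $(x,u)$, with $u$ admissible on $[0,\eps]$, \emph{obeys} $(\alpha,U)$ if
\[
\Gamma Y_t+Fu_t\in V\quad P\times dt\times\nu\text{-a.e. on }\{t<\alpha\wedge\eps\},\qquad Y_\alpha\in U\ \text{ on }\{\alpha<\infty\}.
\]
Call a subspace $U$ \emph{rigid} if for every $\eps$ there is an $\eps$-alarm $\alpha$ such that all pairs obeying $(\alpha,U)$ satisfy
\begin{equation}\label{e:rigid}
\dist(x,U)\le\eps(|x|+\|u\|).
\end{equation}
The whole space is rigid, so minimal rigid subspaces exist.

\begin{lem}\label{l:rigid}
A minimal rigid subspace $U$ is regular over $V$.
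\end{lem}

\begin{proof}
\emph{Step 1.} Let $U^\circ\subset U$ be a subspace. Suppose that for every $\eps$ there are $h\in(0,\eps]$ and $\Lambda\in\cF_h^W$, with $P(\Lambda)\le\eps/2$, such that the conditions
\begin{equation}\label{e:lim}
(Y_t,u_t)\in\cM(U,V)\ \text{ a.e. on }\Omega\times[0,h],\qquad Y_h\in U^\circ\ \text{ on }\Lambda
\end{equation}
imply $\dist(x,U^\circ)\le\frac\eps2(|x|+\|u\|)$. We show that $U^\circ$ is then rigid, so that $U^\circ=U$.

For $k\ge1$ put $\eps_k=h4^{-k}$ and $t_l=lh2^{-k}$, $0\le l<2^k$. At each $t_l$, start a shifted copy of an $\eps_k$-alarm given by the rigidity of $U$. The copies occupy disjoint subintervals of $[0,h)$. The event $O_k$ that some copy rings has probability at most $h2^{-k}$. Define $\alpha_k$ to be the first ringing time on $O_k$, to be $h$ on $\Lambda\setminus O_k$, and to be $\infty$ elsewhere. This is an $\eps$-alarm.

Suppose that no $\alpha_k$ gives \eqref{e:rigid} for $U^\circ$. Then there are pairs $(x_k,u_k)$ obeying $(\alpha_k,U^\circ)$, with $|x_k|+\|u_k\|=1$ and $\dist(x_k,U^\circ)>\eps$. Along a subsequence they converge weakly to a pair $(x,u)$ with $|x|+\|u\|\le1$ and $\dist(x,U^\circ)\ge\eps$. The states $Y^k$ converge weakly to $Y$, both as processes and at each fixed time. It suffices to verify \eqref{e:lim}, which gives a contradiction.

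On $\{\alpha_k\ge t_l\}$, the pair restarted at $t_l$ obeys the $l$th copy with target $U$. By (F1), on this event
\[
\dist(Y^k_{t_l},U)\le\eps_k\bigg(|Y^k_{t_l}|+\Big(\EE_{t_l}\int_{t_l}^\eps|u_k|^2dt\Big)^{1/2}\bigg).
\]
The complement of the event lies in $O_k$. Hence $\EE\dist(Y_t^k,U)\to0$ at each dyadic point $t$ of $[0,h)$. It follows that $Y_t\in U$ at these points, and by continuity on all of $[0,h]$. Therefore the drift and the diffusion coefficients of $Y$ lie in $U$ a.e.

Finally, the process $\Pi_{V^\perp}(\Gamma Y^k+Fu_k)$ on $[0,h]$ and the variable $1_\Lambda(I-\Pi_{U^\circ})Y_h^k$ are bounded in $L^2$ and vanish outside $O_k$. So they tend weakly to zero. This proves \eqref{e:lim}.

\emph{Step 2: condition (a).} Let $U^\circ$ be the set of $x$ such that $(x,v)\in\cM(U,V)$ for some $v$. Take $h=\eps$ and $\Lambda=\emptyset$. Under \eqref{e:lim} we have $Y_t\in U^\circ$ a.e., so $x\in U^\circ$ by continuity. By Step 1, $U^\circ=U$. In particular there is a linear map $\Theta:U\to\R^m$ with $(x,\Theta x)\in\cM(U,V)$ for all $x\in U$.

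\emph{Step 3: condition (b).} Put $\cN=\cN(U,V)$, $\cR=\cR(\cN)$ and $U^\circ=U\cap\cR^\perp$. Let $(\xi_l)$ be an orthonormal basis of $\cR$, and let $\eps'>0$. By Lemma \ref{l:rec}(ii) there are $\cR$-valued $\cN$-martingales $p^l$ from $\xi_l$ such that $\Lambda=\bigcup_l\{|p_1^l|>\eps'\}$ has probability at most $\eps/2$. Rescale these martingales and $\Lambda$ to $[0,h]$.

Assume \eqref{e:lim}. Then $(0,u-\Theta Y)\in\cM(U,V)$, so the integrand $q$ of $p^l$ is orthogonal to $D(u-\Theta Y)$. Thus
\[
\EE\la p_h^l,Y_h\ra-\la\xi_l,x\ra=\EE\int_0^h\Big(\la p^l,\tilde AY+\tilde Bu\ra+\sum_i\la q^i,(C^i+D^i\Theta)Y\ra\Big)dt .
\]
The right side is at most $\kappa\sqrt h\,\|p^l_h\|(|x|+\|u\|)$ in absolute value, and $\|p_h^l\|$ does not depend on $h$. On $\Lambda$ we have $\la p_h^l,Y_h\ra=0$. Outside $\Lambda$ we have $|p_h^l|\le\eps'$. Since $x\in U$,
\[
\dist(x,U^\circ)=|\Pi_\cR x|\le\kappa\Big(\eps'+\sqrt h\sum_l\|p_h^l\|\Big)(|x|+\|u\|).
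\]
Choose first $\eps'$ and then $h$ small. Step 1 gives $U^\circ=U$, that is, $\cR=0$.
\end{proof}

We now return to the system with jumps.

\begin{lem}\label{l:stage}
Suppose that $\cN_0$ is transient and the flag condition fails. There is an orthogonal projection $\Pi\ne0$ with the following property. For all $a\ge1$ and $\eta\in(0,1)$ there are a stopping time $\sigma\le\eta$, an event $\Lambda\in\cF_\sigma$ with $0<P(\Lambda)\le1/2$, and a number $a'$, such that:
\begin{itemize}
\item[(i)] for every initial state $x$ and every admissible $u$,
\[
\EE\bigg[\int_0^\sigma|u|^2dt+a'1_\Lambda|\Pi X_\sigma|^2\bigg]\ge a|\Pi x|^2-\eta|x|^2;
\]
\item[(ii)] for every $x$, some admissible control gives $X_\sigma=0$ on $\Lambda$.
\end{itemize}
\end{lem}

\begin{proof}
Among all chains $0=U_0\subset\dots\subset U_k$, $k\ge0$, in which each member is regular over the preceding one, choose one whose last member $V$ has maximal dimension. Then $V\ne\R^n$. By Lemma \ref{l:sum}, $V$ is regular over itself; this is also clear if $V=0$. Let $U$ be a minimal rigid subspace for this $V$. By Lemmas \ref{l:rigid} and \ref{l:sum}, $U+V$ is regular over $V$. Maximality gives $U\subset V$. Put $\Pi=\Pi_{U^\perp}\ne0$.

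\emph{Step 1.} Let $\eps$ be small, and let $\alpha$ be an $\eps$-alarm giving \eqref{e:rigid}. Put
\[
\sigma_1=\alpha\wedge T_1\wedge\eps,\qquad\Lambda_1=\{\alpha\wedge T_1\le\eps\}.
\]
Then $P(\Lambda_1)\le(1+\nu(Z))\eps$. Let $u$ be admissible on $[0,\sigma_1]$. By (F2) it agrees there with a Brownian control $u^0$ that vanishes after $\alpha\wedge\eps$, and $\|u^0\|^2\le e^{\nu(Z)\eps}\|u\|^2$. Let $Y$ solve \eqref{e:Y} with the control $u^0$.

Suppose that $\Pi X_{\sigma_1}=0$ on $\Lambda_1$. The time and the mark of the first jump are independent of $W$, with law $e^{-\nu(Z)t}dt\,\nu(d\theta)$. The event $\{T_1\le\alpha\wedge\eps\}$ therefore forces $\Gamma Y+Fu^0\in U\subset V$ a.e. before $\alpha\wedge\eps$. The event $\{\alpha<T_1\}$ forces $Y_\alpha\in U$ on $\{\alpha<\infty\}$. So $(x,u^0)$ obeys $(\alpha,U)$, and $|\Pi x|\le2\eps(|x|+\|u\|)$.

It follows that for some $b_1$ and all $(x,u)$,
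\begin{equation}\label{e:pen}
|\Pi x|\le3\eps(|x|+\|u\|)+b_1\|1_{\Lambda_1}\Pi X_{\sigma_1}\| .
\end{equation}
Otherwise, take counterexamples with $|x|+\|u\|=1$ and $b_1\to\infty$. A weak limit would satisfy $\Pi X_{\sigma_1}=0$ on $\Lambda_1$, $|x|+\|u\|\le1$ and $|\Pi x|\ge3\eps$, which is impossible.

\emph{Step 2.} We precede this test by a short waiting period. Choose $h\le\eps^2$ so small that Lemma \ref{l:steer}(i) holds for events of probability $1-\eps^2$. Fix such an event in $\cF_h^W$, and let $\Lambda_0$ be its intersection with $\{T_1>h\}$. Shift $(\sigma_1,\Lambda_1)$ to start at time $h$. Let $\sigma$ be the resulting time, and let $\Lambda$ be the intersection of the resulting event with $\Lambda_0$.

By Lemma \ref{l:steer}(i) we can achieve $X_h=0$ on $\Lambda_0$. Using the zero control afterwards gives (ii).

For any control we have $|\EE X_h-x|\le\kappa\sqrt h(|x|+\|u\|)$. Also $P(\Lambda_0^c)\le\kappa\eps^2$. Hence
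\[
|\Pi x|\le\kappa\eps(|x|+\|u\|)+\|1_{\Lambda_0}\Pi X_h\| .
\]
Applying \eqref{e:pen} conditionally at time $h$, we get
\[
|\Pi x|\le\kappa\eps(|x|+\|u\|)+b_1\|1_\Lambda\Pi X_\sigma\| ,
\]
with $\kappa$ independent of $\eps$. For small $\eps$, squaring gives (i), and also $\sigma\le\eta$ and $P(\Lambda)\le1/2$. Finally, (i) with $u=0$ and $x=\Pi x\ne0$ shows that $P(\Lambda)>0$.
\end{proof}

\subsection{Proofs of the main results}\label{s:proof}

\emph{Uniqueness.} Suppose that the Hamilton system has only one local solution for every $(t_0,\xi)$. Let $K$ be a nonnegative solution. Apply Lemma \ref{l:link} to both $K$ and $\bar K$, with $\xi=x1_{\{|K_{t_0}|\le R\}}$. This gives $K_{t_0}\xi=\bar K_{t_0}\xi$. As $x$, $R$ and $t_0$ are arbitrary, $K=\bar K$. The continuous martingale part and the jumps of $K$ then determine $L$ and $H$.

Together with Theorem \ref{t:ham}, this proves (iii)$\Rightarrow$(ii)$\Rightarrow$(i) in Theorem \ref{t:main}, and the sufficiency in Theorem \ref{t:random}(ii).

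\medskip
\emph{Nonuniqueness.} Solutions given by Lemma \ref{l:build} for disjoint intervals $[s,s']$ are distinct. So Lemma \ref{l:caseB} proves Theorem \ref{t:random}(i), and hence the necessity in Theorem \ref{t:random}(ii).

It remains to produce infinitely many solutions when Assumption \ref{a:2} holds and the flag condition fails. If $\cN_0$ is recurrent, this has just been done. Let $\cN_0$ be transient, and fix $[s,s']$. Put $a_0=1$. For $j\ge1$, apply Lemma \ref{l:stage} with $a=a_{j-1}$ and $\eta=2^{-j}\min(1,s'-s)$. This gives $(\sigma_j,\Lambda_j,a')$, and we put $a_j=\max(a',j)$.

Starting from $\tau_0=s$, let $\tau_j-\tau_{j-1}$ be the copy of $\sigma_j$ for the noise after $\tau_{j-1}$. Let $\Omega_j$ be the intersection of $\Omega_{j-1}$ with the corresponding copy of $\Lambda_j$. Put $\Xi_j=a_j1_{\Omega_j}\Pi$. Then $0<P(\Omega_j)\le2^{-j}$, and \eqref{e:b3} holds. By time-invariance and (F1), Lemma \ref{l:stage}(i) gives \eqref{e:b1}.

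The control in Lemma \ref{l:stage}(ii) can be chosen linear in $x$. Use it on $[\tau_j,\tau_{j+1}]$, and use the zero control afterwards. The state then vanishes on $\Omega_{j+1}$ from $\tau_{j+1}$ on, so no penalty $\Xi_k$ with $k>j$ is paid. This gives \eqref{e:b2}. Lemma \ref{l:build} applies, and Theorems \ref{t:main} and \ref{t:random} are proved. \qed

\subsection{Explicit forms of the criterion}

\begin{lem}\label{l:tests}
Let $\cN\subset\R^{n\times d}$ be a subspace.
\begin{itemize}
\item[(i)] If $\cN$ contains a matrix of rank one or two, it is recurrent.
\item[(ii)] If $|q|^2>2|q|_{op}^2$ for all nonzero $q\in\cN$, it is transient.
\item[(iii)] If there is a unit vector $e\in\R^d$ such that $|\Pi_\cN(\xi e^*)|^2>1/2$ for all unit vectors $\xi\in\R^n$, it is recurrent.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $q$ be such a matrix, and let $\xi\ne0$ be in its range. Then $\xi+qW$ is a linear image of a Brownian motion of dimension one or two. So it visits every neighbourhood of zero. Stop it there and rescale time.

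(ii) By compactness, $|q|^2\ge(2+\beta)|q|^2_{op}$ on $\cN$ for some $\beta>0$. Write $\hat p=p/|p|$. The drift of $|p|^{-\beta}$ is
\[
\tfrac12\beta|p|^{-\beta-2}\big((2+\beta)|q^*\hat p|^2-|q|^2\big)\le0 .
\]
So $|p|$ falls to $\eps$ with probability at most $(\eps/|p_0|)^\beta$.

(iii) Solve the linear equation $dp=q\,dW$ with $q=\Pi_\cN(pe^*)$ and $p_0\ne0$. Put $\vartheta=|\Pi_\cN(\hat pe^*)|^2$. Then $|q|^2=\vartheta|p|^2$ and $|q^*\hat p|\ge\la q,\hat pe^*\ra=\vartheta|p|$. Hence the drift of $\log|p|$ is at most $\vartheta(1-2\vartheta)/2$, which is bounded above by a negative constant. The diffusion coefficient of $\log|p|$ is bounded. So $p_t\to0$ a.s. as $t\to\infty$, and we rescale time.
\end{proof}

By (i), when $\min(n,d)\le2$ condition (b) of Definition \ref{d:flag} reads $\cN(U,V)=0$. The flag condition is then purely algebraic. In higher dimensions nonzero transient spaces exist.

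\begin{cor}\label{c:nojump}
Let Assumption \ref{a:1} hold, with $\nu=0$ and constant $D$.
\begin{itemize}
\item[(i)] If $\min(n,d)\le2$, the nonnegative solution is unique if and only if $D:\R^m\to\R^{n\times d}$ is onto.
\item[(ii)] If $n=d$ and the range of $D$ is the space of trace-free matrices, the nonnegative solution is unique if and only if $n\ge3$.
\item[(iii)] Draw the entries of $D$ as independent standard Gaussian variables, and then keep $D$ fixed. Let $n,d\to\infty$ with $m/(nd)\to\lambda$. The probability that the nonnegative solution is unique tends to $1$ if $\lambda>1/2$, and to $0$ if $\lambda<1/2$.
\end{itemize}
\end{cor}

\begin{proof}
We use Theorem \ref{t:random}(ii) and Lemma \ref{l:tests}. Part (i) is immediate. In (ii) we have $\cN_0=\R I$, and $|I|^2=n|I|_{op}^2$.

In (iii), $\cN_0=0$ a.s. if $m\ge nd$. Otherwise $\cN_0$ is a uniformly distributed subspace of dimension $nd-m$. For fixed unit vectors $\xi$ and $e$, the variable $|\Pi_{\cN_0}(\xi e^*)|^2$ has mean $1-m/(nd)$. By concentration on the sphere \cite{Le}, it deviates from its mean by more than $t\in(0,1)$ with probability at most $\kappa e^{-cndt^2}$, where $\kappa$ and $c$ are absolute constants. The unit spheres of $\R^n$ and $\R^d$ have $t$-nets which form at most $(3/t)^{n+d}$ pairs. Since $n+d=o(nd)$, we conclude that $|\Pi_{\cN_0}(\xi e^*)|^2\to1-\lambda$ in probability, uniformly in $(\xi,e)$.

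If $\lambda<1/2$, Lemma \ref{l:tests}(iii) applies. If $\lambda>1/2$, Lemma \ref{l:tests}(ii) applies, because for $q\in\cN_0$
\[
|q|_{op}=\max_{\xi,e}\la q,\xi e^*\ra\le|q|\max_{\xi,e}|\Pi_{\cN_0}(\xi e^*)| .\qedhere
\]
\end{proof}

For $n=1$ the only possible flag is $0\subset\R$, and Theorem \ref{t:main} takes the following form.

\begin{cor}
Let Assumptions \ref{a:1} and \ref{a:2} hold with $n=1$. The nonnegative solution is unique if and only if $1+E+Fv=0$ $\nu$-a.e. for some $v\in\R^m$, and $D$ maps $\{v:Fv=0\ \nu\text{-a.e.}\}$ onto $\R^{1\times d}$.
\end{cor}

\begin{rmk}
Without jumps the drift plays no role in the criterion. With jumps it does, and flags of length greater than one are needed. Let $n=m=2$, $d=1$ and $\nu\ne0$. Take a constant $A$ and
\[
B=C=F=0,\qquad D^1=I,\qquad I+E=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
The first nonzero member of a flag must be $\ker\Gamma=\R e_1$, and it must be invariant under $\tilde A$. This happens exactly when $A_{21}=0$. In that case $0\subset\R e_1\subset\R^2$ satisfies Definition \ref{d:flag}. So, for all weights satisfying Assumption \ref{a:1}, \eqref{e:ric} has one nonnegative solution if $A_{21}=0$, and infinitely many if $A_{21}\ne0$.
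\end{rmk}

\end{document}
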